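\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\X}{\boldsymbol{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vech}{vech}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}

\title{A short proof of efficiency for an estimator of\\ conditional covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $(\X,Y)$ be a random vector in $\R^p\times\R$. Da Veiga, Loubes and
Sol\'is constructed a second order estimator of $\Cov(\E[\X|Y])$ and proved
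that it is asymptotically normal, with a normalized quadratic risk tending to
the efficient variance. We give a short proof of this theorem, for the same
estimator and the same rate conditions. An exact identity replaces the Taylor
expansion. The quadratic correction is described by one bounded operator, which
annihilates the preliminary density estimator, and is controlled by Pythagoras'
theorem. The argument works in any orthonormal basis and gives a rate for the
remainder.
\end{abstract}

\section{Introduction}

Suppose that a response $Y\in\R$ depends on a predictor $\X\in\R^p$ through a
few linear forms,
\[
Y=\phi(v_1^\top\X,\dots,v_d^\top\X,\epsilon).
\]
Sliced inverse regression \citep{li} looks for the directions $v_1,\dots,v_d$
through the spectral decomposition of $\Sigma=\Cov(\E[\X|Y])$, so this matrix
has to be estimated accurately.

Building on \citet{laurent} and \citet{dg}, \citet{dls}, hereafter DLS,
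estimate each entry of $\Sigma$ by an empirical mean plus a quadratic
correction. Both involve a preliminary density estimator $\hat f$, which only
needs to converge slightly faster than $n^{-1/6}$. Their main result,
Theorem~1, gives the limit law and the limit of the quadratic risk. Its proof
uses a third order Taylor expansion and seven lemmas. These expand a variance
into seven terms, one of which is handled through the tensor structure of the
basis. They then find the limits of nine covariances, and compare the quadratic
terms at $\hat f$ and at the true density by the mean value theorem.

We replace these steps by three observations.
\begin{enumerate}
\item The error of the second order expansion is exactly the integral of a
product of three estimation errors. No derivative is needed.
\item The quadratic correction is a $U$-statistic with kernel
$\sum_{l\in M}p_l\otimes(2I-S)Ap_l$, where $A$ is a bounded operator and $S$
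projects onto the span of the orthonormal functions $p_l$, $l\in M$. If the
kernel is left in this unsymmetrized form, its summands are orthogonal, and its
norm is bounded in one line.
\item We have $A\hat f=0$. The linear part of the $U$-statistic is therefore
small, and we never have to study how $A$ depends on $\hat f$.
\end{enumerate}
Apart from elementary inequalities, the proof uses only the central limit
theorem.

Several ingredients have precedents. The bias formula for the quadratic
correction is in \citet{dg} and DLS, following \citet{laurent}, and the variance
formula for $U$-statistics is due to \citet{hoeffding}. We rederive both. The
first order correction goes back to \citet{doksum}, and its exact quadratic bias
is well known; see \citet[Section~2.4]{dette}. Biases that are products of three
errors, and projection kernels whose squared norm is of the order of their rank,
are familiar from \citet{robins08,robins09}. \citet{chaubet} analyze multilinear
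forms of a density through operator norms.

These later works concern other estimators or other hypotheses. In particular,
the first order argument of \citet{dette} needs a preliminary rate
$o(n^{-1/4})$, and \citet{chaubet} use wavelets and operators that preserve a
H\"older--Zygmund class. The only earlier proof of the theorem of DLS that we
know is theirs, with that of \citet{dg} for diagonal entries.

Section~\ref{sec:method} presents the exact expansion and the estimator.
Section~\ref{sec:main} contains the hypotheses and the main theorem, and
Section~\ref{sec:quad} treats the quadratic term. After the conclusion in
Section~\ref{sec:concl}, all proofs are given in Section~\ref{sec:app}.

\section{Methodology}\label{sec:method}

Fix $i,j$ and write $x=(x_i,x_j)$ and $z=(x,y)$. Let $f\le\beta$ be the density
of $Z=(X_i,X_j,Y)$ on the cube $[a,b]^3$. If $i=j$, read $x=x_i$, $Z=(X_i,Y)$
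and $[a,b]^2$ throughout; nothing else changes. Let $f_Y$ be the density of $Y$
and $m_i(y)=\E[X_i|Y=y]$. The parameter is
\[
\sigma_{ij}=T_{ij}(f)=\E[m_i(Y)m_j(Y)].
\]
It is the $(i,j)$ entry of $\Sigma$ when $\X$ is centered, as DLS assume.

Integrals are taken over a fixed measurable set $D$ with
$\supp f\subset D\subset[a,b]^3$. Thus $dx$ and $dx'$ range over the section
$D_y=\{x:(x,y)\in D\}$, whose measure is $|D_y|$, and sections of measure zero
are discarded. The reader may keep in mind the case $D=\supp f=[a,b]^3$.

From $n$ independent observations, $n_1$ are used to build an estimator
$\hat f\in\LL^3$ of $f$. The other $n_2=n-n_1$ are denoted by
$Z_k=(\xi_k,Y_k)$. Put $\hat f_Y=\int\hat f\,dx$ and
$\hat m_i=\int x_i\hat f\,dx/\hat f_Y$, and define
\begin{align*}
H_1(f,z)&=x_im_j(y)+x_jm_i(y)-m_i(y)m_j(y),\\
H_2(s,t,y)&=(s-\hat m_i(y))(t-\hat m_j(y))/\hat f_Y(y),\\
H_3(x,x',y)&=H_2(x_i,x_j',y)+H_2(x_i',x_j,y),\\
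Q&=\int H_2(x_i,x_j',y)f(x,y)f(x',y)\,dx\,dx'\,dy.
\end{align*}
The function $H_1(\hat f,\cdot)$ is defined in the same way from $\hat m_i$ and
$\hat m_j$. We use the boundedness of $H_2$ in the form
\begin{equation}\label{eq:B}
|D_y|\,|H_2(s,t,y)|\le K\qquad\text{for all }s,t\in[a,b]\text{ and almost all }y.
\end{equation}
Section~\ref{sec:assump} relates this bound to the hypotheses of DLS. The letter
$C$ denotes constants that depend only on $a,b,\beta,K$ and the constants in
those hypotheses.

\begin{prop}[Exact expansion]\label{prop:exp}
Assume \eqref{eq:B}. Set $\delta_0=1-f_Y/\hat f_Y$, $\delta_i=\hat m_i-m_i$,
$\delta_j=\hat m_j-m_j$ and $\Delta=H_1(\hat f,\cdot)-H_1(f,\cdot)$. Then
\begin{equation}\label{eq:exp}
\sigma_{ij}=\int H_1(\hat f,z)f(z)\,dz+Q+\Gamma_n,
\qquad \Gamma_n=\int\delta_0\delta_i\delta_j\,f_Y\,dy.
\end{equation}
Moreover, $|\Gamma_n|\le C\|\hat f-f\|_3^3$ and
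$\int\Delta^2f\le C\|\hat f-f\|_2^2$.
\end{prop}

Let $(p_l)_{l\in\mathbb N}$ be an orthonormal basis of $\LL^2=\LL^2([a,b]^3)$,
and let $M=M_n$ be a finite set of indices. The estimator of DLS, their
Equation~(8), is
\begin{equation}\label{eq:est}
\hat\sigma_{ij}=\frac1{n_2}\sum_{k=1}^{n_2}H_1(\hat f,Z_k)+\widehat Q,
\end{equation}
where
\begin{multline}\label{eq:Qhat}
\widehat Q=\frac1{n_2(n_2-1)}\sum_{k\ne k'}\biggl[\,
\sum_{l\in M}p_l(Z_k)\int p_l(x,Y_{k'})H_3(x,\xi_{k'},Y_{k'})\,dx\\
-\sum_{l,l'\in M}p_l(Z_k)p_{l'}(Z_{k'})
\int p_l(x,y)p_{l'}(x',y)H_2(x_i,x_j',y)\,dx\,dx'\,dy\biggr].
\end{multline}

\section{Main Results}\label{sec:main}

\subsection{Notations and Assumptions}\label{sec:assump}

Let $S$ be the orthogonal projection of $\LL^2$ onto the span of
$(p_l)_{l\in M}$, and put $r=f-Sf$. For a fixed sequence $(c_l)$ of nonzero
numbers, $f$ is assumed to lie in the ellipsoid
\[
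\mathcal E=\Bigl\{g\in\LL^2:\sum_l\langle g,p_l\rangle^2/c_l^2<1\Bigr\}.
\]
We write $u_n\approx v_n$ when $u_n/v_n$ stays between two positive constants.
The hypotheses of DLS are the following.

\begin{assumption}\label{A1}
The sets $M_n$ satisfy $\sup_{l\notin M_n}c_l^2\approx\sqrt{|M_n|}/n$.
\end{assumption}

\begin{assumption}\label{A2}
On $\supp f\subset[a,b]^3$ we have $0<\alpha\le f\le\beta$.
\end{assumption}

\begin{assumption}\label{A3}
We have $n_1\approx n/\log n$, and
$0<\alpha-\epsilon\le\hat f\le\beta+\epsilon$ on $\supp f$ for some
$\epsilon>0$. For some $\lambda>1/6$,
\[
\E\|\hat f-f\|_3^6\le Cn_1^{-6\lambda}.
\]
\end{assumption}

If $D=\supp f$, and in particular if the support is the whole cube, then
\eqref{eq:B} follows from Assumption~\ref{A3}. Indeed,
$\hat m_i,\hat m_j\in[a,b]$ and $\hat f_Y\ge(\alpha-\epsilon)|D_y|$, so we may
take $K=(b-a)^2/(\alpha-\epsilon)$.

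One may also integrate over the whole cube when the support is smaller.
Assumption~\ref{A3} then allows $1/\hat f_Y$ to be nonintegrable, so that
\eqref{eq:Qhat} need not be defined. DLS take $H_2$ to be uniformly bounded: it
is the bounded function $\eta$ of their Theorem~3 and Lemma~7. For $D=[a,b]^3$
this is precisely \eqref{eq:B}. The theorem below covers both conventions.

\subsection{Asymptotic behavior of the entries and of the matrix}

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{A1}--\ref{A3} are satisfied and that
$|M_n|/n\to0$. Let $D$ be $\supp f$, or any larger domain on which \eqref{eq:B}
holds with a nonrandom $K$ independent of $n$. Then, with
$C_{ij}(f)=\Var H_1(f,Z)$,
\begin{equation}\label{eq:limits}
\sqrt n(\hat\sigma_{ij}-\sigma_{ij})\xrightarrow{\mathcal D}
\mathcal N(0,C_{ij}(f)),
\qquad n\,\E(\hat\sigma_{ij}-\sigma_{ij})^2\to C_{ij}(f).
\end{equation}
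More precisely, $R_{ij}=\hat\sigma_{ij}-n_2^{-1}\sum_kH_1(f,Z_k)$ satisfies, for
large $n$,
\begin{equation}\label{eq:rate}
n\,\E R_{ij}^2\le
C\Bigl(n\,n_1^{-6\lambda}+n_1^{-2\lambda}+\frac{|M_n|}{n}\Bigr)\longrightarrow0.
\end{equation}
\end{thm}

Statement \eqref{eq:limits} is Theorem~1 of DLS. Unlike them, we do not require
the basis to be a tensor product or the sets $M_n$ to be nested.

To explain the word ``efficient'', we add the companion lower bound (compare
Theorem~2 of DLS). It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{thm}[Lower bound]\label{thm:lower}
Let $f_0\in\mathcal E$ satisfy Assumption~\ref{A2}, and let $\mathcal V$ be the
set of densities in an open ball of $\LL^2$ centered at $f_0$. Every sequence of
estimators $\tilde\sigma_n$ satisfies
\[
\liminf_{n\to\infty}\ \sup_{f\in\mathcal V}\
n\,\E_f\bigl(\tilde\sigma_n-T_{ij}(f)\bigr)^2\ge C_{ij}(f_0).
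\]
If $\supp f_0$ is the cube and each $p_l$ is bounded, the same holds with
$\mathcal V\cap\mathcal E$ in place of $\mathcal V$.
\end{thm}

Let $\widehat\Sigma=(\hat\sigma_{ij})$, with the same sample split for all
entries. Let $\boldsymbol H_1$ be the random matrix whose $(i,j)$ entry is the
corresponding $H_1(f,Z)$. The vector $\vech B$ lists the entries of a matrix $B$
on and below its diagonal.

\begin{cor}\label{cor:matrix}
Suppose that $\X$ is centered and that the hypotheses of Theorem~\ref{thm:main}
hold for every pair $(i,j)$. Then $\sqrt n\vech(\widehat\Sigma-\Sigma)$
converges in distribution to $\mathcal N(0,\Cov(\vech\boldsymbol H_1))$, and its
matrix of second moments converges to $\Cov(\vech\boldsymbol H_1)$.
\end{cor}

\section{Estimation of quadratic functionals}\label{sec:quad}

Let $A$ be any nonrandom bounded self-adjoint operator on $\LL^2$. For
$n_2\ge2$, we estimate $\langle Af,f\rangle$ by
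\begin{equation}\label{eq:theta}
\hat\theta=\frac1{n_2(n_2-1)}\sum_{k\ne k'}\kappa(Z_k,Z_{k'}),
\qquad
\kappa(z,z')=\sum_{l\in M}p_l(z)\,\bigl[(2I-S)Ap_l\bigr](z').
\end{equation}

\begin{thm}\label{thm:quad}
Let $f\le\beta$ be a density, and put $w=Af-(I-S)Ar$. Then
\[
\E\hat\theta=\langle Af,f\rangle-\langle Ar,r\rangle,
\qquad
\Bigl|\Var\hat\theta-\frac4{n_2}\Var w(Z)\Bigr|
\le\frac{8\beta^2\|A\|^2|M|}{n_2(n_2-1)}.
\]
\end{thm}

We apply this result, conditionally on $\hat f$, to the operator
\begin{equation}\label{eq:A}
(Ag)(x,y)=\tfrac12\,\mathbf 1_D(x,y)\int H_3(x,x',y)g(x',y)\,dx'.
\end{equation}
Lemma~\ref{lem:A} in Section~\ref{sec:tech} checks from the definitions that it
is self-adjoint and that
\begin{equation}\label{eq:facts}
\|A\|\le K,\qquad A\hat f=0,\qquad
\langle Af,f\rangle=Q,\qquad\hat\theta=\widehat Q.
\end{equation}

\section{Conclusion}\label{sec:concl}

The estimator of DLS differs from an empirical mean of bounded variables by a
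term of mean square $o(1/n)$. The proof shows what each rate condition is for.
The condition $\lambda>1/6$ makes the triple product in \eqref{eq:exp}
negligible. The condition $|M_n|=o(n)$ does the same for the degenerate part of
the $U$-statistic and, together with Assumption~\ref{A1}, for the projection
bias. About the operator $A$, one needs to know only that it is self-adjoint and
bounded and that it vanishes at $\hat f$.

\section{Appendix}\label{sec:app}

\subsection{Proofs}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:exp}}]
Only the values of $y$ with $f_Y(y)>0$ matter. From the definitions,
\[
\Delta=\delta_i(x_j-m_j)+\delta_j(x_i-m_i)-\delta_i\delta_j.
\]
Since $\int(x_i-m_i)f\,dx=0$, and likewise for $j$, integrating in $x$ and $x'$
first gives
\[
\int H_1(f,\cdot)f=\sigma_{ij},\qquad
\int\Delta f=-\int\delta_i\delta_jf_Y\,dy,\qquad
Q=\int\delta_i\delta_j\frac{f_Y^2}{\hat f_Y}\,dy.
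\]
These three quantities add up to $\sigma_{ij}-\Gamma_n$, which is
\eqref{eq:exp}. The bounds below also show that the integrals converge.

Let $\rho(y)=|D_y|^{-1}\int|\hat f-f|\,dx$. Since $f_Y\le\beta|D_y|$, Jensen's
inequality gives
\begin{equation}\label{eq:rho}
\int\rho^qf_Y\,dy\le\beta\|\hat f-f\|_q^q,\qquad q=2,3.
\end{equation}
In \eqref{eq:B}, take for $s$ and $t$ the endpoints of $[a,b]$ farthest from
$\hat m_i$ and $\hat m_j$. This gives $|D_y|\le C|\hat f_Y|$. The identities
\[
\hat f_Y\delta_0=\int(\hat f-f)\,dx,\qquad
\hat f_Y\delta_i=\int(x_i-m_i)(\hat f-f)\,dx,
\]
and the same identity for $j$, then show that
$|\delta_0|,|\delta_i|,|\delta_j|\le C\rho$. Taking instead $(s,t)=(m_i,m_j)$ in
\eqref{eq:B} gives $|\delta_i\delta_j|\le K|\hat f_Y|/|D_y|\le K(\beta+\rho)$.
Hence $|\delta_i\delta_j|\le C\min(\rho^2,1+\rho)\le2C\rho$. We have obtained
$|\delta_0\delta_i\delta_j|\le C\rho^3$ and $|\Delta|\le C\rho$, and
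\eqref{eq:rho} finishes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Condition on $\hat f$, and write $R_{ij}=n_2^{-1}\sum_k\Delta(Z_k)+\widehat Q$.
By \eqref{eq:exp}, \eqref{eq:facts} and Theorem~\ref{thm:quad}, its mean is
\[
\int\Delta f+Q-\langle Ar,r\rangle=-\Gamma_n-\langle Ar,r\rangle.
\]
Its variance is at most $2n_2^{-1}\int\Delta^2f+2\Var\widehat Q$. Because
$Af=A(f-\hat f)$, the function $w$ of Theorem~\ref{thm:quad} satisfies
\[
\Var w(Z)\le\beta\|w\|_2^2\le\beta K^2\bigl(\|\hat f-f\|_2+\|r\|_2\bigr)^2.
\]
The bounds of Proposition~\ref{prop:exp} and Theorem~\ref{thm:quad} now yield
\[
\E[R_{ij}^2\,|\,\hat f]\le C\Bigl(\|\hat f-f\|_3^6+\|r\|_2^4
+\frac{\|\hat f-f\|_2^2+\|r\|_2^2}{n_2}+\frac{|M|}{n_2^2}\Bigr).
\]
Since $f\in\mathcal E$, Assumption~\ref{A1} gives
$\|r\|_2^2\le\sup_{l\notin M}c_l^2\le C\sqrt{|M|}/n$. Assumption~\ref{A3} gives
$n_2/n\to1$ and, by H\"older's inequality,
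$\E\|\hat f-f\|_2^2\le Cn_1^{-2\lambda}$. Taking expectations proves the bound
in \eqref{eq:rate}. It tends to zero because $6\lambda>1$ and
$n_1\approx n/\log n$.

The variables $H_1(f,Z_k)$ are bounded, independent and identically distributed,
with mean $\sigma_{ij}$ and variance $C_{ij}(f)$. By the central limit theorem
and $n_2/n\to1$, their average satisfies both limits in \eqref{eq:limits}.
Adding $R_{ij}$ changes neither limit, since $\sqrt nR_{ij}\to0$ in mean square.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
We follow the van Trees method of \citet{gill}. We may assume $C_{ij}(f_0)>0$.
Write $\E_0$ for expectation under $f_0$, and let $h$ be bounded, with $\E_0h=0$
and $\E_0h^2>0$. For small $\varepsilon$ and $|t|\le\varepsilon$, the density
$f_t=f_0(1+th)$ lies in $\mathcal V$ and has Fisher information
$J(t)=\E_0[h^2/(1+th)]$. The function
\[
\tau(t)=T_{ij}(f_t)
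=\E_0\biggl[\frac{\E_0[X_i(1+th)|Y]\;\E_0[X_j(1+th)|Y]}{\E_0[1+th|Y]}\biggr]
\]
is continuously differentiable, and $\tau'(0)=\E_0[H_1(f_0,\cdot)h]$.

Give $t$ the prior density $q(t)=\varepsilon^{-1}\cos^2(\pi t/(2\varepsilon))$
on $[-\varepsilon,\varepsilon]$, and let
$L=\partial_t\log(q\,f_t^{\otimes n})$. Under the joint law,
$\E L^2=n\int Jq+\pi^2/\varepsilon^2$. If the Bayes risk is finite, integration
by parts in $t$ gives $\E[(\tilde\sigma_n-\tau(t))L]=\int\tau'q$. By the
Cauchy--Schwarz inequality, in all cases,
\[
\sup_{f\in\mathcal V}n\,\E_f\bigl(\tilde\sigma_n-T_{ij}(f)\bigr)^2
\ge\frac{n(\int\tau'q)^2}{n\int Jq+\pi^2/\varepsilon^2}.
\]
As $n\to\infty$ and then $\varepsilon\to0$, the right side tends to
$(\E_0[H_1(f_0,\cdot)h])^2/\E_0h^2$. This equals $C_{ij}(f_0)$ when $h$ is
$h_0=H_1(f_0,\cdot)-T_{ij}(f_0)$.

For the last assertion take $h=g/f_0$, where $g$ is a finite linear combination
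of the $p_l$ with $\int g=0$. Then $h$ is bounded, and
$f_t=f_0+tg\in\mathcal E$ for small $t$. It remains to let $g\to f_0h_0$ in
$\LL^2$. To do so, truncate the expansion of $f_0h_0$ and correct its integral
with a multiple of a fixed $p_l$ such that $\int p_l\ne0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:matrix}}]
By \eqref{eq:rate}, $\vech\widehat\Sigma$ is an average of $n_2$ independent
copies of $\vech\boldsymbol H_1$ plus a vector of mean square $o(1/n)$. The
multivariate central limit theorem gives the limit law, and the Cauchy--Schwarz
inequality gives the convergence of the second moments.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:quad}}]
Since $(2I-S)f=f+r$ and $Sf=f-r$, we have
\[
\int\kappa(\cdot,z')f(z')\,dz'=SA(f+r),\qquad
\int\kappa(z,\cdot)f(z)\,dz=(2I-S)A(f-r).
\]
The average of these two functions is $w$. The first of them gives
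\[
\E\hat\theta=\langle A(f+r),f-r\rangle=\langle Af,f\rangle-\langle Ar,r\rangle.
\]
The $p_l$ are orthonormal and $\|2I-S\|\le2$, so Pythagoras' theorem gives
\begin{equation}\label{eq:pyth}
\E\kappa(Z_1,Z_2)^2\le\beta^2\sum_{l\in M}\|(2I-S)Ap_l\|_2^2
\le4\beta^2\|A\|^2|M|.
\end{equation}
Now $\hat\theta$ is the average, over unordered pairs, of the variables
$V_{kk'}=\frac12[\kappa(Z_k,Z_{k'})+\kappa(Z_{k'},Z_k)]$, and
$\E[V_{12}|Z_1]=w(Z_1)$. Two of these variables have covariance $0$,
$\zeta_1=\Var w(Z)$ or $\zeta_2=\Var V_{12}$, according as they share zero, one
or two indices. Each pair shares exactly one index with $2(n_2-2)$ others. Hence
\[
\Var\hat\theta=\frac{4(n_2-2)\zeta_1+2\zeta_2}{n_2(n_2-1)}
=\frac{4\zeta_1}{n_2}+\frac{2(\zeta_2-2\zeta_1)}{n_2(n_2-1)}.
\]
Finally $0\le\zeta_1\le\zeta_2$, so
$|\zeta_2-2\zeta_1|\le\zeta_2\le\E\kappa(Z_1,Z_2)^2$, and \eqref{eq:pyth}
concludes the proof.
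\end{proof}

\subsection{Technical Results}\label{sec:tech}

\begin{lem}[The operator $A$]\label{lem:A}
Under \eqref{eq:B}, the operator \eqref{eq:A} is self-adjoint and satisfies
\eqref{eq:facts}.
\end{lem}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:A}}]
By \eqref{eq:B}, $|Ag(x,y)|$ is at most $K$ times the average of $|g(\cdot,y)|$
over $D_y$. Jensen's inequality gives $\|A\|\le K$. The operator is self-adjoint
because $H_3$ is symmetric in $(x,x')$, and exchanging $x$ and $x'$ shows that
$\langle Af,f\rangle=Q$. The identities
$\int(x_i-\hat m_i)\hat f\,dx=\int(x_j-\hat m_j)\hat f\,dx=0$ give $A\hat f=0$.

In \eqref{eq:Qhat}, the first integral is $2(Ap_l)(Z_{k'})$, since $Z_{k'}\in D$
almost surely. The second is multiplied by
$\sum_{k\ne k'}p_l(Z_k)p_{l'}(Z_{k'})$, which is symmetric in $(l,l')$. It may
therefore be replaced by its symmetrization in $(l,l')$, namely
$\langle Ap_l,p_{l'}\rangle$. Since
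$\sum_{l'\in M}\langle Ap_l,p_{l'}\rangle p_{l'}=SAp_l$, we obtain
$\widehat Q=\hat\theta$.
\end{proof}

\end{document}
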